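\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Away Steps Do Not Restore Linear Convergence of the Frank-Wolfe Method for Triangle Scaling Exponents $1<\gamma<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a polytope, away steps make the Frank-Wolfe method converge linearly for every smooth strongly convex objective. We show that this fails under relative smoothness and relative strong convexity, for every triangle scaling exponent $\gamma\in(1,2)$, even with a relative condition number arbitrarily close to one. On a fixed four-dimensional problem, started from a given vertex, the away-step and pairwise methods have residual at least $ck^{-2\gamma/(2-\gamma)}$ for all step sizes satisfying a fixed sufficient decrease condition. For the away-step method with exact or Armijo line search and a strongly convex reference function, we find the worst exponent of $1/\varepsilon$ in the iteration count. Its supremum over all polytopes is $(2-\gamma)/(2\gamma-2)$, and with at most $N$ vertices it falls short of this value by $e^{-\Theta(N)}$. For $\gamma<4/3$, away steps can make the method polynomially slower.
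\end{abstract}

\section{Introduction}

Relative smoothness \cite{BBT,LFN} replaces the squared norm in the descent inequality by a Bregman divergence. Vyguzov and Stonyakin \cite{VS} proposed an adaptive Frank-Wolfe method for this setting, assuming the triangle scaling property of \cite{HRX} with an exponent $\gamma\in(1,2]$. Under relative strong convexity they obtain geometric decrease from an angle condition, which they verify, up to a prescribed accuracy, for an interior solution; see also \cite{VS2}. In the Euclidean theory, the standard way to remove the interior assumption on a polytope is to add away steps. We determine how much this remedy gives in the relative setting.

The following is known about away steps on polytopes.
\begin{itemize}
\item For smooth strongly convex functions, the away-step and pairwise methods converge linearly wherever the solution lies \cite{LJ}. The away-step method also converges linearly for logarithmically homogeneous self-concordant barriers \cite{Zhao}, so unbounded curvature alone is no obstacle.
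\item Takahashi, Pokutta and Takeda \cite[Theorem 4.4]{TPT} analyze a Bregman away-step method under a one-sided form of triangle scaling, for polytopes in the interior of the domain of the reference function. With quadratic growth and $\gamma<2$, their estimate is $O(\varepsilon^{-q})$ iterations, where
\[
q=\frac{2-\gamma}{2(\gamma-1)}.
\]
The same exponent appears earlier for H\"older continuous gradients \cite[Section 6]{KAP}. These are the closest results to ours, and both are upper bounds.
\end{itemize}
The negative results we know are of other kinds. They concern the method without away steps \cite{CC}, curved sets in high dimension \cite{GL}, or poor progress in a single iteration, as in \cite{Garber} for the spectrahedron and \cite[Appendix H]{Nutini} for greedy coordinate descent.

For the problems of Definition \ref{def:problem} below, our goals are
\begin{itemize}
\item to exclude a linear rate already in dimension four, in particular for the adaptive step of \cite{VS} (Theorem \ref{thm:lower}(a));
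\item to show that, with line search, no exponent smaller than $q$ is valid on all polytopes (Theorem \ref{thm:lower}(b));
\item to show that, on each fixed polytope, the away-step method with line search nevertheless has an exponent strictly smaller than $q$ (Theorem \ref{thm:upper}).
\end{itemize}
Each lower bound holds at all iterations on one fixed problem. These are bounds for methods that select a vertex direction by its slope, not for all methods with a linear minimization oracle.

We use the following notation.
\begin{itemize}
\item $Q\subset\mathbb R^n$ is a polytope with $N$ vertices. The functions $f,h$ are convex and continuously differentiable on $Q$, up to its boundary. The minimizer of $f$ on $Q$ is $x^*$, and $f^*=f(x^*)$.
\item $V(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$, and $R$ is such that $V\le R^2/2$ on $Q\times Q$.
\item $\beta=2-\gamma$, so that $2q=\beta/(1-\beta)$.
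\item $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the problem and on the parameter $\theta$ below. They do not depend on the run, the iteration or the scale $g$. The symbol $o(\cdot)$ refers to $g\to0$ and is uniform in the same sense.
\end{itemize}

\begin{definition}
The divergence $V$ has triangle scaling exponent $\gamma$ on $Q$ if
\begin{equation}\label{tse}
V((1-t)x+tz,(1-t)x+t\tilde z)\le t^\gamma V(z,\tilde z)
\qquad(x,z,\tilde z\in Q,\ 0\le t\le1).
\end{equation}
\end{definition}

\begin{definition}\label{def:problem}
Let $1<\gamma<2$. We call $(Q,f,h)$ a $\gamma$-problem if $h$ is strongly convex on $Q$, \eqref{tse} holds, and for some $0<\mu\le L$
\begin{equation}\label{rel}
\mu V(x,y)\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le LV(x,y)\qquad(x,y\in Q).
\end{equation}
\end{definition}

\section{Algorithm}

The methods below store $x_k=\sum_v\lambda_v^kv$ as a convex combination of vertices. A vertex is \emph{active} if its weight is positive. The pairwise gap is
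\[
G_k=\max_{v\text{ active}}\ip{\nabla f(x_k)}{v}-\min_{s\in Q}\ip{\nabla f(x_k)}{s}.
\]

\begin{algorithm}[!ht]
\caption{Frank-Wolfe scheme with away and pairwise steps.}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,\ldots$, while $x_k\ne x^*$}
\STATE Choose a vertex $s$, an active vertex $v$, and one of the following directions with slope $\sigma_k=-\ip{\nabla f(x_k)}{d_k}>0$:
\STATE \quad Frank-Wolfe: $d_k=s-x_k$, $\bar\alpha_k=1$;
\STATE \quad away: $d_k=x_k-v$, $\bar\alpha_k=\lambda^k_v/(1-\lambda^k_v)$;
\STATE \quad pairwise: $d_k=s-v$, $\bar\alpha_k=\lambda^k_v$.
\STATE Choose $\alpha_k\in(0,\bar\alpha_k]$, set $x_{k+1}=x_k+\alpha_kd_k$, and update the weights by the same formula.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $\alpha_k$ the \emph{length} of the step. An away step with $\alpha_k=\bar\alpha_k$ is a \emph{drop step}. For a fixed $\theta\in(0,1/2]$, consider three conditions, each of which weakens as $\theta$ decreases.
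\begin{itemize}
\item[(A)] The direction is steep: $\sigma_k\ge\theta G_k$.
\item[(B)] The decrease is sufficient: $f(x_{k+1})\le f(x_k)-\theta\alpha_k\sigma_k$.
\item[(C)] The step is not too short: either $\alpha_k=\bar\alpha_k$, or
\[
\ip{\nabla f(x_k+td_k)-\nabla f(x_k)}{d_k}\ge\theta\sigma_k
\quad\text{for some }0<t\le\min\{\alpha_k/\theta,\bar\alpha_k\}.
\]
\end{itemize}
The \emph{away-step method} takes the steepest of all Frank-Wolfe and away directions, so $\sigma_k\ge G_k/2$. The \emph{pairwise method} takes the steepest pairwise direction, so $\sigma_k=G_k$. Both satisfy (A).

\begin{remark}\label{rem:rules}
The adaptive rule of \cite{VS} extends to Algorithm \ref{alg} as
\[
\alpha_k=\min\Big\{\Big(\frac{\sigma_k}{2L_kV_k}\Big)^{1/(\gamma-1)},\bar\alpha_k\Big\},
\]
accepted when $f(x_{k+1})\le f(x_k)-\alpha_k\sigma_k+\alpha_k^\gamma L_kV_k$. Here $V_k=V(s,x_k)$ for a Frank-Wolfe step. This rule satisfies (B) with $\theta=1/2$, however $V_k>0$ is chosen for the other steps.

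The Armijo rule takes the largest $\alpha_k\in\{\bar\alpha_k,\bar\alpha_k/2,\ldots\}$ satisfying (B) with $\theta=1/2$. By convexity it also satisfies (C), with $t=2\alpha_k$.

Exact line search satisfies (C) with $t=\alpha_k$. It satisfies (B) with $\theta=\tau/2$, where $\tau=(\mu/2L)^{1/(\gamma-1)}$. Indeed, $\mu V(x_{k+1},x_k)\le\alpha_k\sigma_k$ by \eqref{rel}, so
\[
f(x_{k+1})\le f(x_k+\tau\alpha_kd_k)\le f(x_k)-(\tau-\tau^\gamma L/\mu)\alpha_k\sigma_k.
\]
Thus, when $L/\mu\le2$, the value $\theta=\frac12\,4^{-1/(\gamma-1)}$ serves for all three rules.
\end{remark}

We need two lemmas on a single step. Put
\[
W(x,y)=V(x,y)+V(y,x)=\ip{\nabla h(x)-\nabla h(y)}{x-y}.
\]

\begin{lemma}\label{lem:curv}
In a $\gamma$-problem, $W(x_k+td_k,x_k)\le R^2t^\gamma$ for $0\le t\le\bar\alpha_k$. For a Frank-Wolfe or away direction whose vertex has weight $\lambda>0$, we also have
\[
W(x_k+td_k,x_k)\le16R^2t^2\lambda^{-\beta}\qquad(0<t\le\lambda/2).
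\]
\end{lemma}

\begin{proof}
Write $x=x_k$ and $x'=x+td_k$. For a Frank-Wolfe direction, the first bound is immediate from \eqref{tse}. For a pairwise direction, write $x=(1-t)y+tv$ and $x'=(1-t)y+ts$ with $y\in Q$. For an away direction, write $x=(1-\tau)x'+\tau v$ with $\tau=t/(1+t)\le t$. In both cases \eqref{tse} applies again.

For the second bound, the points $x(\xi)=x+\xi d_k$ with $|\xi|\le\lambda$ lie in $Q$. Let $K=\lfloor\lambda/(2t)\rfloor\ge\lambda/(4t)$ and $t_i=2it$. Taking midpoints with $x(-t_i)$ in \eqref{tse} gives $W(x',x)\le W(x(t_{i+1}),x(t_i))$ for $0\le i<K$. The sum of the right-hand sides telescopes to $W(x(t_K),x)/K$. Hence $W(x',x)\le R^2\lambda^\gamma/K^2$ by the first bound.
\end{proof}

\begin{lemma}\label{lem:step}
Let $0<g\le1$ and $r=g^{1/(\gamma-1)}$. In a $\gamma$-problem, consider a Frank-Wolfe or away step that satisfies (C), has $\sigma_k\gtrsim g$, and whose vertex has weight $\lambda$. If it is not a drop step, then $\alpha_k\gtrsim r$. If $\lambda\ge r$, then $\alpha_k\gtrsim g\lambda^\beta$, also for a drop step.
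\end{lemma}

\begin{proof}
For $\lambda\ge r$ we have $\bar\alpha_k\ge\lambda\ge g\lambda^\beta$. Both claims therefore hold when $\alpha_k=\bar\alpha_k$. Otherwise (C) and \eqref{rel} give $\theta\sigma_k\le LW(x_k+td_k,x_k)/t$ with $t\le\alpha_k/\theta$. Lemma \ref{lem:curv} yields $t\gtrsim r$ and $t\gtrsim\min\{\lambda,g\lambda^\beta\}$.
\end{proof}

\subsection{Lower bounds for relatively strongly convex problems}

Our example consists of pairs of variables, called levels. Each level contains a narrow valley, which the method can follow only by zigzagging, and higher levels have narrower valleys. A step on one level displaces the valley of the next level and creates a steeper slope there. Condition (A) forces the method to respond. As a result, the distance traveled on the first level must be traveled again on the last level, in much shorter steps.

Fix $\gamma\in(1,2)$, $\theta\in(0,1/2]$, $\eta\in(0,1/10]$ and $m\ge1$. Take numbers $e_1,\ldots,e_m$ such that
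\begin{equation}\label{exps}
0<e_1<2q,\qquad e_{j-1}<e_j<\min\{2e_{j-1},\beta(1+e_{j-1})\}\quad(2\le j\le m).
\end{equation}
Set $p_j=\max\{1+e_j/2,e_j/\beta\}$ and $\gamma_j=2-e_j/p_j$. Then $1<p_1<\dots<p_m$ and
\begin{equation}\label{exps2}
\gamma\le\gamma_j<2,\qquad p_j\gamma_j\ge2,\qquad p_1<1+e_1,\qquad p_j<1+e_{j-1}\quad(j\ge2).
\end{equation}

Let $n=2m+2$ and $Q=\{x\in\mathbb R^n_+:\|x\|_1\le1\}$. Write $x=(a_0,b_0,\ldots,a_m,b_m)$, where $(a_j,b_j)$ is level $j$. Introduce the affine coordinates
\begin{gather*}
u=2\delta-a_0-b_0,\qquad y_0=M(a_0-b_0),\qquad z_0=Ma_1,\\
y_j=a_j+2b_j\quad(1\le j\le m),\qquad z_j=y_j+Ma_{j+1}\quad(1\le j<m).
\end{gather*}
This change of variables is invertible. For $j\ge1$ we call $y_j,z_j$ the \emph{stiff} coordinates of level $j$. They are nonnegative on $Q$. For such a coordinate $w$, put $\gamma_w=\gamma_j$. The reference function is
\[
h=\frac{u^2+y_0^2+z_0^2}{2}+\sum_{w\text{ stiff}}\frac{w^{\gamma_w}}{\gamma_w}.
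\]

Choose $\psi,\rho\in C_c^\infty(1,10)$ with $0\le\psi\le1$, $\psi=1$ on $[2,8]$, $\rho=1$ on $[2,3]$ and $\rho=-1$ on $[4,5]$. Choose $\chi\in C_c^\infty(\mathbb R)$ with
\begin{equation}\label{chi}
\chi(t)=t\quad(|t|\le2),\qquad|\chi''(t)|\le\frac\eta n(\gamma-1)t^{\gamma-2}\quad(t\ge2).
\end{equation}
Such a function exists. Multiply $t$ by a fixed cutoff dilated by a large factor $T$; the second derivative is then $O(1/T)$ and is supported where $|t|\asymp T$, while $\gamma-2>-1$.

A \emph{scale} is a number $g=10^{-l}$ with integer $l\ge l_0$. For each scale put
\[
r_j=\kappa g^{p_j},\qquad\bar y_j=3r_j,\qquad\bar z_j=3r_j+Mr_{j+1}.
\]
The objective is
\begin{equation}\label{objective}
f=h-\sum_gP_g,\qquad
P_g=\kappa g^2\rho(u/g)\chi(z_0/g)+\psi(u/g)\sum_{w\text{ stiff}}\bar w^{\gamma_w}\chi(w/\bar w).
\end{equation}
The constants are chosen in the following order. First, $\kappa\in(0,1)$ is small enough for Lemma \ref{lem:valid}. Next,
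\[
M=\frac{1000}{\kappa\theta^3(\gamma-1)}.
\]
Then $\delta\in(0,\theta/10]$ is chosen so that $\sum_{j=1}^m(3t^2)^{1/\gamma_j}\le t/(2M)$ for $0<t\le3\delta$, which is possible since $\gamma_j<2$. Finally, $l_0$ is so large that $Mr_{j+1}\le r_j$ and $5g<2\delta$ at all scales.

\begin{lemma}\label{lem:valid}
If $\kappa$ is small enough, independently of $M$ and $\delta$, then $(Q,f,h)$ is a $\gamma$-problem with $\mu=1-\eta$ and $L=1+\eta$. Moreover, $x^*=(\delta,\delta,0,\ldots,0)$, $f^*=0$ and $0.9h\le f\le1.1h$.
\end{lemma}

\begin{proof}
Each summand of $h$ is strongly convex in its coordinate on a bounded interval, so $h$ is strongly convex on $Q$. The divergence of $\varphi(z)=z^p/p$ is
\[
(z-\tilde z)^2\int_0^1(1-\xi)\varphi''(\tilde z+\xi(z-\tilde z))\,d\xi.
\]
For $\gamma\le p<2$, $x\ge0$ and $t,z>0$ we have $\varphi''((1-t)x+tz)\le t^{p-2}\varphi''(z)$. So this divergence scales with a factor at most $t^p\le t^\gamma$. Quadratic terms scale with $t^2$. This proves \eqref{tse}.

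Since $P_g=O(g^2)$ and $\nabla P_g=O(g^{\gamma-1})$, the series \eqref{objective} converges in $C^1(Q)$. In the new coordinates $\nabla^2h$ is diagonal. In the interior of $Q$, consider the matrix $(\nabla^2h)^{-1/2}\nabla^2P_g(\nabla^2h)^{-1/2}$. Its $(w,w)$ entries are at most $\eta/n$ in absolute value by \eqref{chi}. By \eqref{exps2}, $\bar w^{\gamma_w}\le16\kappa g^2$. Hence the $(u,w)$ entries are $O(\bar w^{\gamma_w/2}/g)=O(\sqrt\kappa)$, and the $(u,u)$, $(u,z_0)$ and $(z_0,z_0)$ entries are $O(\kappa)$. All other entries vanish. These constants depend only on $m,\gamma,\chi,\psi,\rho$, so for small $\kappa$ the matrix has norm at most $\eta$.

The $P_g$ have disjoint supports. Therefore $\eta h\pm\sum_gP_g$ is convex for every finite partial sum, and also in the limit. This is \eqref{rel}. Finally, $f,h$ and their gradients vanish at $(\delta,\delta,0,\ldots,0)$, which gives the remaining claims.
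\end{proof}

We record three consequences of the definitions. By Lemma \ref{lem:valid} and the choice of $\delta$, for $0<t\le3\delta$,
\begin{equation}\label{sublevel}
f(x)\le t^2\quad\Longrightarrow\quad|u|,|y_0|,|z_0|\le1.5t,\qquad\sum_{j\ge1}y_j\le\frac t{2M}.
\end{equation}
If $\|x_k\|_1<1$, the vertex $0$ is active. Then
\begin{equation}\label{partials}
\partial_if(x_k)\ge-G_k\ \text{ for all }i,\qquad\partial_if(x_k)\le G_k\ \text{ if }(x_k)_i>0,
\end{equation}
and consequently
\begin{equation}\label{gap}
\ip{\nabla f(x_k)}{x_k-x'}\le G_k\|x_k-x'\|_1\qquad(x'\in\mathbb R^n_+).
\end{equation}

Since $0$ is a vertex, each direction has the form $d_k=d_k^\circ+\zeta_kx_k$, where $\zeta_k\in\{0,\pm1\}$ and $d_k^\circ$ is $s-0$, $0-v$ or $s-v$. Also $\|d_k\|_1\le2$. The \emph{level of the step} is the highest level on which $d_k^\circ$ is nonzero. In the next three lemmas the run starts at $x_0=0$ and satisfies (A) and (B). We write $u_k=u(x_k)$.

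\begin{lemma}\label{lem:cone}
For all $k$ we have $d_k^\circ\ne0$ and
\[
u_k>0,\quad f(x_k)\le u_k^2,\quad\|x_k\|_1\le2\delta,\quad G_k\ge\frac{u_k}5,\quad\alpha_k\le\frac{6u_k}M,\quad u_{k+1}\ge0.9u_k.
\]
A step of level $j\ge1$ has $|y_j(d_k)|\ge1/2$.
\end{lemma}

\begin{proof}
The first two inequalities hold at $k=0$, where $u_0=2\delta$ and $f(x_0)=2\delta^2$. Assume them at $k$. Since $f$ decreases along the run, \eqref{sublevel} gives $u_k\le3\delta$.

Let $\hat x\in Q$ have $u=u_k$ and all other new coordinates zero. Then $f(\hat x)=u_k^2/2$, and by \eqref{sublevel}
\[
\|x_k-\hat x\|_1\le|y_0|/M+\sum_{j\ge1}y_j\le2u_k/M.
\]
Thus $\|x_k\|_1\le2\delta$ and $\|x_k-x^*\|_1\le2u_k$. Convexity and \eqref{gap}, with $x'=x^*$ and $x'=\hat x$, give
\begin{equation}\label{twogaps}
G_k\ge\frac{0.45u_k^2}{2u_k}\ge\frac{u_k}5,\qquad G_k\ge\frac M{2u_k}\Big(f(x_k)-\frac{u_k^2}2\Big).
\end{equation}

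By \eqref{partials}, the directions $\pm x_k$ have slope at most $2\delta G_k<\theta G_k$. So $d_k^\circ\ne0$. On the level $j$ of the step, $d_k^\circ$ equals $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Since $|y_j(x_k)|\le1/2$, we get $|y_j(d_k)|\ge1/2$ if $j\ge1$, and $|y_0(d_k)|\ge M/2$ if $j=0$. Applying \eqref{sublevel} with $t=u_k$ at both ends of the step gives $\alpha_k\le6u_k/M$. Hence $u_{k+1}\ge u_k-2\alpha_k\ge0.9u_k$.

If $f(x_k)\le0.8u_k^2$, then $f(x_{k+1})\le u_{k+1}^2$ follows. Otherwise \eqref{twogaps} gives $\theta^2G_k\ge0.15\theta^2Mu_k\ge4u_k$. By (A) and (B),
\[
f(x_{k+1})\le u_k^2-4u_k\alpha_k\le(u_k-2\alpha_k)^2\le u_{k+1}^2.\qedhere
\]
\end{proof}

Fix a small scale $g$, and suppose that the run reaches $u_k<2g$. There are indices $k_1<k_2$, both before this first happens, such that
\begin{equation}\label{times}
u_{k_1}\in[4g,5g],\qquad u_{k_2}\in[2g,3g],\qquad G_{k_1},G_{k_2}\le100g/\theta^2.
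\end{equation}
To see this, take either interval. Consider the iterates strictly between the first one below the interval and the last preceding one above it. Since $u_{k+1}\ge0.9u_k$, the steps from these iterates lower $u$ by at least $g/2$ in total. Their total length is therefore at least $g/4$. They lower $f$ by at most $25g^2$, and each lowers it by at least $\theta^2\alpha_kG_k$. This gives \eqref{times}.

Let $\Gamma$ be the polygonal path through $x_{k_1},\ldots,x_{k_2}$. On $\Gamma$ we have $f\le25g^2$, and hence $2g\le u\le8g$ by \eqref{sublevel}. Since $G_k\ge2g/5$ there,
\begin{equation}\label{length}
\sum_{k_1\le k<k_2}\alpha_k\lesssim g.
\end{equation}
Put $H_j=r_j^{\gamma_j-2}\asymp g^{-e_j}$. From \eqref{exps2},
\begin{equation}\label{scales}
\begin{gathered}
r_1=o(g),\quad r_{j+1}=o(r_j),\quad H_1\to\infty,\quad H_j=o(H_{j+1}),\quad H_jr_j=o(1),\\
g/H_j=o(r_j)\quad(j\ge1),\qquad g/H_{j-1}=o(r_j)\quad(j\ge2).
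\end{gathered}
\end{equation}

\begin{lemma}\label{lem:trap}
On $\Gamma$, every stiff coordinate of level $j$ satisfies $|w-\bar w|\lesssim g/H_j$. Every step of level $j\ge1$ on $\Gamma$ has $\alpha_k\lesssim g/H_j$. For $j\ge2$, both $a_j$ and $b_j$ equal $(1+o(1))r_j$ on $\Gamma$.
\end{lemma}

\begin{proof}
For $w$ of level $i$, let $F_w(t)=t^{\gamma_i}/\gamma_i-\bar w^{\gamma_i}\chi(t/\bar w)+\mathrm{const}$, normalized by $F_w(\bar w)=0$. Then $F_w'(\bar w)=0$ and
\begin{equation}\label{second}
0.9(\gamma_i-1)t^{\gamma_i-2}\le F_w''(t)\le1.1(\gamma_i-1)t^{\gamma_i-2}\qquad(t>0).
\end{equation}
Integrating twice gives, for $t\ge0$,
\[
F_w(t)\asymp\Phi_i(|t-\bar w|),\qquad\Phi_i(\tau)=\min\{H_i\tau^2,\tau^{\gamma_i}\}\ge\tau\min\{H_i\tau,H_ir_i\}.
\]
Let $E_j=\sum F_w(w)$ and $D_j=\max|w-\bar w|$, both taken over the stiff coordinates of levels at least $j$. The function $E_j$ is convex on $\mathbb R^n_+$, and $E_j\gtrsim D_j\min\{H_jD_j,\min_iH_ir_i\}$. Since $g=o(H_ir_i)$ for all $i$, it follows that for small $g$
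\begin{equation}\label{coercive}
E_j\lesssim gD_j+g^2/H_j\quad\Longrightarrow\quad D_j\lesssim g/H_j,\quad E_j\lesssim g^2/H_j.
\end{equation}

We argue by induction on $j$, with the hypothesis
\begin{equation}\label{hyp}
\|\nabla(f-E_j)\|_\infty\le Cg\quad\text{on }\Gamma
\end{equation}
for some constant $C\ge100$. It holds for $j=1$ by \eqref{sublevel}, because for $2g\le u\le8g$
\[
f-E_1=\tfrac12(u^2+y_0^2+z_0^2)-\kappa g^2\rho(u/g)\chi(z_0/g)+\mathrm{const}.
\]
Assume \eqref{hyp}. A step changes $f-E_j$ by at most $2Cg\alpha_k$. So $E_j$ does not increase at a step with $G_k>2Cg/\theta^2$.

Now let $G_k\le2Cg/\theta^2$, which includes $k=k_1$. Define $x'\ge0$ from $x_k$ as follows. Keep the levels below $j$, and put $a_i=b_i=r_i$ for $i>j$. On level $j$, reach $y_j=\bar y_j$ either by increasing $a_j$ or by scaling $(a_j,b_j)$ down. Then $E_j(x')=0$. Moreover, $\|x_k-x'\|_1\lesssim D_j(x_k)$, because
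\begin{equation}\label{inverse}
a_{i+1}=(z_i-y_i)/M,\qquad b_{i+1}=(y_{i+1}-a_{i+1})/2\qquad(i\ge1).
\end{equation}
Convexity, \eqref{gap} and \eqref{hyp} give
\[
E_j(x_k)\le\ip{\nabla E_j(x_k)}{x_k-x'}\le(G_k+Cg)\|x_k-x'\|_1\lesssim gD_j(x_k).
\]
So the conclusions of \eqref{coercive} hold at $x_k$. We claim that $E_j(x_{k+1})\lesssim g^2/H_j$ as well, if $k<k_2$. There are two cases.

If the step has level at least $j$, then $\alpha_k\le2(D_j(x_k)+D_j(x_{k+1}))$ by Lemma \ref{lem:cone}. Hence
\[
E_j(x_{k+1})\le E_j(x_k)+2Cg\alpha_k\lesssim g^2/H_j+gD_j(x_{k+1}),
\]
and \eqref{coercive} applies.

If the step has level below $j$, it multiplies each $w$ of level $i\ge j$ by $1+\zeta_k\alpha_k$, where $\alpha_k\le g$. The deviation $\tau=|w-\bar w|$ becomes at most $2\tau+4gr_i$. The function $\Phi_i$ is increasing and $\Phi_i(2\tau)\le4\Phi_i(\tau)$. Thus
\[
E_j(x_{k+1})\lesssim E_j(x_k)+\sum_{i\ge j}H_ir_i^2g^2\lesssim g^2/H_j,
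\]
where we used $H_ir_i\le1$. This proves the claim.

It follows that $E_j\lesssim g^2/H_j$ at all iterates on $\Gamma$, and on all of $\Gamma$ by convexity. By \eqref{coercive}, $D_j\lesssim g/H_j=o(r_j)$. Then \eqref{second} gives $|F_w'(w)|\lesssim g$ on level $j$, which proves \eqref{hyp} for $j+1$ and completes the induction.

The bound on $\alpha_k$ follows from $|y_j(d_k)|\ge1/2$. The last assertion follows from \eqref{inverse} and $g/H_{j-1}=o(r_j)$.
\end{proof}

\begin{lemma}\label{lem:cascade}
If $m=1$, or if the run also satisfies (C), then $k_2-k_1\gtrsim r_1H_m/g$.
\end{lemma}

\begin{proof}
Let $Z_j=\partial f/\partial z_j$ in the new coordinates. The chain rule gives
\begin{equation}\label{chain}
MZ_j=\partial_{a_{j+1}}f-\tfrac12\partial_{b_{j+1}}f\qquad(0\le j<m).
\end{equation}

1) \emph{The run crosses the first level.} On $\Gamma$ we have $0\le z_0\lesssim r_1=o(g)$, so $Z_0=z_0-\kappa g\rho(u/g)$. By \eqref{times} and the choice of $M$,
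\[
MZ_0(x_{k_1})\ge M\kappa g>\tfrac32G_{k_1},\qquad MZ_0(x_{k_2})\le-\tfrac12M\kappa g<-\tfrac32G_{k_2}.
\]
By \eqref{partials} and \eqref{chain}, this forces $a_1=0$ at $x_{k_1}$ and $b_1=0$ at $x_{k_2}$. Since $y_1=(3+o(1))r_1$ on $\Gamma$, the coordinate $a_1$ moves from $0$ to $(3+o(1))r_1$.

A step of positive level changes $a_1$ by at most $2\alpha_k$, and a step of level zero changes it by $O(\alpha_kr_1)$. Both quantities are $o(r_1)$. Let $k'$ be the last index in $[k_1,k_2]$ with $a_1\le r_1$, and $k''$ the first later index with $a_1\ge2r_1$. For $k'\le k\le k''$ we have $a_1,b_1>0$. Also $a_0,b_0=\delta+O(g)$, and the higher coordinates are positive by Lemma \ref{lem:trap}. These iterates therefore lie in the interior of $Q$.

Let $A_j$ be the total length of the steps of level $j$ with $k'\le k<k''$. By \eqref{length}, steps of level zero move $a_1$ by $o(r_1)$ in total. Hence
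\begin{equation}\label{cross}
A_1+\dots+A_m\gtrsim r_1.
\end{equation}

2) \emph{Length passes to higher levels.} This part is needed only for $m\ge2$. Consider a step of level $j$, where $1\le j<m$ and $k'\le k<k''$. It ends in the interior of the simplex, so $\alpha_k<\bar\alpha_k$. Take $t\le\alpha_k/\theta$ from (C). By Lemma \ref{lem:trap}, each stiff coordinate equals $(1+o(1))\bar w$ on $[x_k,x_k+td_k]$, since it changes there by at most $1/\theta$ times its change during the step.

We estimate $\ip{\nabla^2h\,d_k}{d_k}$ on this segment. The coordinates $y_j,z_j$ contribute at most $(8+o(1))H_j$, because $|z_j(d_k^\circ)|=|y_j(d_k^\circ)|\in\{1,2\}$. The quadratic terms and the lower levels contribute $o(H_j)$. A level $i>j$ contributes $O(H_ir_i^2)=o(1)$, because $w(d_k^\circ)=0$ on that level. Thus (A), (C) and $L\le1.1$ give
\[
G_k\le10H_j\alpha_k/\theta^3.
\]

At the interior point $x_k$, \eqref{partials} and \eqref{chain} give $M|Z_j|\le\frac32G_k$. On the other hand, $Z_j=F_{z_j}'(z_j)$, so $|Z_j|\ge\frac15(\gamma-1)H_j|z_j-\bar z_j|$ by \eqref{second}. Therefore
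\[
|z_j(x_k)-\bar z_j|\le\frac{75\alpha_k}{M\theta^3(\gamma-1)}\le\frac{\alpha_k}8.
\]
The step changes $z_j$ by at least $\alpha_k/2$. So it \emph{increases} $|z_j-\bar z_j|$ by at least $\alpha_k/4$.

A step of higher level changes this quantity by $O(\alpha_k)$, and a step of lower level by $O(r_j\alpha_k)$. The quantity itself remains $O(g/H_j)$. Summing over $k'\le k<k''$ and using \eqref{length} and \eqref{scales}, we obtain
\[
A_j\lesssim\sum_{i>j}A_i+r_jg+g/H_j=\sum_{i>j}A_i+o(r_1)\qquad(1\le j<m).
\]

3) Together with \eqref{cross}, these inequalities give $A_m\gtrsim r_1$. Each step of level $m$ has length $O(g/H_m)$ by Lemma \ref{lem:trap}, which proves the lemma.
\end{proof}

We can now state the main estimate.

\begin{theorem}\label{thm:lower}
Let $1<\gamma<2$, $0<\theta\le1/2$ and $0<\eta\le1/10$. There are $\gamma$-problems on the simplex $\{x\in\mathbb R^n_+:\|x\|_1\le1\}$, with $\mu=1-\eta$ and $L=1+\eta$, and constants $c>0$, with the following properties.
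\begin{itemize}
\item[(a)] For $n=4$, every run of Algorithm \ref{alg} from $x_0=0$ satisfying (A) and (B) has
\[
f(x_k)-f^*\ge c\,(k+1)^{-2\gamma/(2-\gamma)}\qquad\text{for all }k\ge0.
\]
\item[(b)] For $n=2m+2$ with any $m\ge2$, every run from $x_0=0$ satisfying (A), (B) and (C) has
\[
f(x_k)-f^*\ge c\,(k+1)^{-1/q_m}\qquad\text{for all }k\ge0,\qquad
q_m=q\Big(1-\frac2{1+\gamma^{(m-1)/2}}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\omega=e_m+1-p_1>0$. By Lemma \ref{lem:cascade}, there is $c_0>0$ such that, for every sufficiently small scale $g$, we have $u_k\ge2g$ whenever $k<c_0g^{-\omega}$. Given $k$, take the largest such scale with $k<c_0g^{-\omega}$. Consecutive scales differ by a factor of $10$, so
\[
f(x_k)-f^*\ge0.45u_k^2\gtrsim(k+1)^{-2/\omega}.
\]
It remains to choose the exponents.

For (a), take $m=1$ and $e_1=2\beta/\gamma<2q$. Then $p_1=2/\gamma$ and $\omega=\beta/\gamma$.

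For (b), take $\nu_j=\gamma^{j-(m+1)/2}$ and $e_j=2q\nu_j/(1+\nu_j)$. These numbers increase, lie in $(0,2q)$, and satisfy $e_j<\gamma e_{j-1}<2e_{j-1}$. Since $\beta\gamma<1$,
\[
2q-e_j>(2q-e_{j-1})/\gamma>\beta(2q-e_{j-1}).
\]
As $2q(1-\beta)=\beta$, this gives $e_j<\beta(1+e_{j-1})$. So \eqref{exps} holds, and $\omega>e_m-e_1=2q_m$.
\end{proof}

\begin{remark}
Part (a) also holds for the standard power function. There $\gamma_1=\gamma$. Replace each of the three terms $t^2/2$ of $h$ by $T^{2-\gamma}(T+t)^\gamma/(\gamma(\gamma-1))$ with $T$ large, and leave $f$ unchanged. This changes $\mu$ and $L$ arbitrarily little. In suitable affine coordinates the reference function becomes $\sum_{i=1}^4\xi_i^\gamma$, and $Q$ is a simplex in $\mathbb R^4_+$.
\end{remark}

\begin{remark}\label{rem:best}
Condition (A) cannot be omitted. In our examples, let $f(x)\le f(0)$. By convexity, $\partial_if(x)(x_i-x_i^*)\ge f(x)/n$ for some coordinate $i$. Replace $x_i$ by $x_i^*$ to obtain $x'\in Q$. The quadratic coordinates change by $O(\sqrt{h(x)})$, and each stiff coordinate stays in $[0,w(x)]$. Hence $V(x',x)\lesssim h(x)\lesssim f(x)$, and
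\[
f(x+t(x'-x))\le(1-t/n+Ct^\gamma)f(x)\qquad(0\le t\le1).
\]
The vector $x'-x$ is a positive multiple of a pairwise direction. So trying all pairwise directions with exact line search, and keeping the best \emph{decrease}, converges linearly on these examples. The contrast between the two selection rules is familiar in coordinate descent \cite{Nutini}.
\end{remark}

\subsection{A smaller exponent on every fixed polytope}

In Theorem \ref{thm:lower}(b), the difference $q-q_m$ is exponentially small in the number of vertices. We now show that such a loss is unavoidable for the away-step method. We use the following result \cite[Theorem 3]{LJ}: there is a constant $c_Q>0$, the pyramidal width of $Q$, such that for any active set and $x_k\ne x^*$,
\[
G_k\ge c_Q\frac{\ip{\nabla f(x_k)}{x_k-x^*}}{\|x_k-x^*\|_2}.
\]
In a $\gamma$-problem $f$ is strongly convex, so this gives $G_k\gtrsim\sqrt{f(x_k)-f^*}$.

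\begin{theorem}\label{thm:upper}
On any $\gamma$-problem with $N$ vertices, the away-step method with steps satisfying (B) and (C) reaches $f(x_k)-f^*\le\varepsilon$ in
\[
O\big(\varepsilon^{-q+(2-\gamma)^{N+1}/4}\big)
\]
iterations as $\varepsilon\to0$. The constant depends only on the problem and on $\theta$.
\end{theorem}

\begin{proof}
Consider the \emph{phase} of steps with $g^2<f(x_k)-f^*\le2g^2$. In it $\sigma_k\gtrsim g$. Put
\[
r=g^{1/(\gamma-1)},\qquad\Delta_k=\frac{f(x_k)-f(x_{k+1})}{gr}.
\]
The sum of $\Delta_k$ over the phase is at most $2g/r=2g^{-2q}$. Condition (B) and Lemma \ref{lem:step} give:
\begin{itemize}
\item[(i)] $\alpha_k\lesssim r\Delta_k$, so the total length of the phase is $O(g)$;
\item[(ii)] $\Delta_k\gtrsim\sigma_k/g\gtrsim1$ unless the step is a drop step;
\item[(iii)] $\Delta_k\gtrsim(\lambda/r)^\beta$ if the vertex used by the step has weight $\lambda\ge r$.
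\end{itemize}
As in \cite{LJ}, any $\ell$ consecutive steps include at most $(\ell+N)/2$ drop steps, because a drop step removes an active vertex and any other step adds at most one.

Let $\pi=\beta^{N+1}/2$ and define
\[
P=g^{-\pi},\qquad K_0=g^{-2q}/P,\qquad K_{i+1}=K_i^\beta/P^{1+\beta}.
\]
Solving this recursion shows that, for $i\le N$, the exponent of $1/g$ in $K_i$ is at least
\[
\frac{\beta^{N+1}-(1+\beta)\pi}{1-\beta}>0.
\]
Thus $K_i\to\infty$ for $i\le N$. For $i<N$, the recursion then gives $K_i/P^2\to\infty$ and $K_{i+1}=o(K_i/P^2)$.

We claim that for small $g$ the phase has fewer than $K_0$ steps. Suppose otherwise. For $i=0,\ldots,N$ we construct a block of $\ell\asymp K_i$ consecutive steps of the phase that uses at most $N-i$ vertices and has $\sum\Delta_k\lesssim P\ell$. For $i=N$ this is a contradiction. For $i=0$, take the first $\lceil K_0\rceil$ steps.

Suppose a block is given for some $i<N$, with $\sum\Delta_k\le CP\ell$. Call an index \emph{regular} if every interval of the block starting at that index has average $\Delta_k$ at most $20CP$. At most $\ell/20$ indices are irregular. This is the usual rising sun argument: going from left to right, cover them by disjoint intervals with averages above $20CP$. We can therefore choose a regular index $k_1$ in the first quarter that is not a drop step, and a regular index $k_2$ in the third quarter. By (ii),
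\begin{equation}\label{endpoints}
\sigma_{k_1}\lesssim gP,\qquad f(x_{k_1})-f(x_{k_2})\gtrsim\ell gr.
\end{equation}

Between these indices, the weights of all vertices not used in the block are multiplied by a common factor $\Lambda$, where $0\le\Lambda\le\exp(\sum\alpha_k)\lesssim1$. Let $c_v=\ip{\nabla f(x_{k_1})}{v-x_{k_1}}$. Then $\sum_v\lambda_v^{k_1}c_v=0$. By the choice of direction, $c_v\ge-\sigma_{k_1}$ for all $v$, and $c_v\le\sigma_{k_1}$ for active $v$. Convexity gives
\[
f(x_{k_1})-f(x_{k_2})\le\sum_v(\Lambda\lambda_v^{k_1}-\lambda_v^{k_2})c_v
\le\sigma_{k_1}\sum_{v\text{ used}}(\Lambda\lambda_v^{k_1}+\lambda_v^{k_2}).
\]
By \eqref{endpoints}, some used vertex $v$ has weight $\lambda\gtrsim\ell r/P$ at $k_1$ or at $k_2$.

Take the $\lfloor c'\ell/P^2\rfloor$ steps starting at that index, with $c'>0$ a small constant. They lie in the block. By regularity and (i), their total length is at most $\lambda/2$. A step changes each weight by at most its length, so $v$ keeps weight at least $\lambda/2\ge r$. By (iii), any of these steps that uses $v$ has
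\begin{equation}\label{heavy}
\Delta_k\gtrsim(\ell/P)^\beta\asymp PK_{i+1}.
\end{equation}
Cut these steps into pieces of length $\ell'=\lfloor c''K_{i+1}\rfloor$, discarding a remainder. By regularity, some piece has $\sum\Delta_k\le40CP\ell'$. If the constant $c''$ is small, \eqref{heavy} shows that this piece does not use $v$. It is the block required for $i+1$, and the claim follows.

Thus each phase with small $g$ has fewer than $g^{-2q+\pi}$ steps. The earlier phases take a bounded number of steps by (B), Lemma \ref{lem:step} and the bound on drop steps. Summing over dyadic values of $g^2$ gives $O(\varepsilon^{-q+\pi/2})$.
\end{proof}

\begin{remark}
Fix exact or Armijo line search. Let $q(N)$ be the infimum of the exponents $p$ such that the away-step method needs $O(\varepsilon^{-p})$ iterations on every $\gamma$-problem with at most $N$ vertices, with a constant depending on the problem. Remark \ref{rem:rules} and Theorems \ref{thm:lower} and \ref{thm:upper} give, for $N\ge7$,
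\[
\tfrac14(2-\gamma)^{N+1}\le q-q(N)\le2q\,\gamma^{-(N-6)/4}.
\]
\end{remark}

\section{Comparison with the classical Frank-Wolfe method}

The classical method always takes the steepest Frank-Wolfe direction. It need not satisfy (A), so Theorem \ref{thm:lower} does not apply to it.

\begin{corollary}
Let $1<\gamma<4/3$ and $1<p<q$. There is a $\gamma$-problem on a simplex with the following property. From the same starting vertex, with exact or Armijo line search, the classical method needs $O(1/\varepsilon)$ iterations, while the away-step and pairwise methods need $\Omega(\varepsilon^{-p})$.
\end{corollary}

\begin{proof}
Take the problem of Theorem \ref{thm:lower}(b) with $q_m\ge p$ and with $\theta$ from Remark \ref{rem:rules}. It remains to bound the classical method.

Consider its steps with $\varepsilon<f(x_k)-f^*\le2\varepsilon$, where $\varepsilon\le1$. They have $\sigma_k>\varepsilon$, so their total length is at most $2/\theta$ by (B). Let $\lambda$ be the weight of the chosen vertex. Lemma \ref{lem:step} with $g=\varepsilon$ gives $\alpha_k\gtrsim\max\{\varepsilon^{1/(\gamma-1)},\varepsilon\lambda^\beta\}$. Hence
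\[
(\lambda+\alpha_k)^{\gamma-1}-\lambda^{\gamma-1}\ge(\gamma-1)\alpha_k(\lambda+\alpha_k)^{-\beta}\ge c\varepsilon.
\]
The new weight of this vertex is at least $(1-\alpha_k)(\lambda+\alpha_k)$. So $\Psi_k=\sum_v(\lambda_v^k)^{\gamma-1}\in[0,N]$ satisfies
\[
\Psi_{k+1}\ge(1-\alpha_k)(\Psi_k+c\varepsilon)\ge\Psi_k+c\varepsilon-(N+c)\alpha_k.
\]
There are therefore $O(1/\varepsilon)$ such steps. Summing over dyadic accuracies finishes the proof.
\end{proof}

\section{Conclusion}

For $1<\gamma<2$, the geometric estimate of \cite{VS} cannot be extended to arbitrary solutions on polytopes by the usual away or pairwise steps, even when $L/\mu$ is close to one. In our examples the solution lies on the boundary and the gradient vanishes there, a case that the Euclidean theorem of \cite{LJ} covers. For the away-step method with exact or Armijo line search, the worst exponent over $\gamma$-problems has supremum $(2-\gamma)/(2\gamma-2)$. It is approached exponentially fast in the number of vertices and is never attained.

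We have not determined $q(N)$ exactly, and Theorem \ref{thm:upper} does not cover pairwise steps. The rule of \cite{VS}, which halves $L_k$ only once per iteration, need not satisfy (C). For that rule we prove only the lower bound of Theorem \ref{thm:lower}(a).

\end{document}
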